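# An Entropy Threshold for Linear Safety Evaluation with Sparse Control Variates and Symmetric Surrogate Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse control variates (SCV) were proposed by Yang *et al.* to accelerate the crash-rate evaluation of automated vehicles. Mixing $J$ surrogate models at each of $l$ critical steps gives $J^l$ SCV, whose coefficients must be learned from the tests. We determine how many tests this takes, as $l\to\infty$, for symmetric families of overlapping, history-independent surrogate models on a finite action set. The tests are noise free and the vehicle agrees with one surrogate at each step, so the optimal coefficients would give zero variance. The mean squared error is averaged over these vehicles. Importance sampling alone needs on the order of $D^l$ tests, for an explicit $D>1$. We prove that no estimator linear in the testing results improves on it asymptotically, apart from a scalar shrinkage, until there are about $e^{lS}$ tests. Here $S>\log D$ is the entropy of the normalized one-step spectrum. We find the limit of the best acceleration ratio in the transition window and its exact exponent beyond the window. Both are attained by an unbiased estimator. In an example with three surrogates, $D=1.5$ and $e^S\approx2.38$. We also bound nonlinear estimators, for small random perturbations of the surrogate mixture, and freely chosen scenarios, under a positivity condition and for smaller budgets.

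**Index Terms**—Adaptive safety evaluation, sparse control variates, lower bounds, spectral entropy

## I. Introduction

Crashes of automated vehicles (AVs) are rare, so their rate is usually estimated by importance sampling. The naturalistic and adversarial driving environment (NADE) [2] changes the behavior of background vehicles at a few critical steps, guided by surrogate models (SMs) of the AV. Yang *et al.* [1] mix several SMs at each critical step and regress the testing results on all products of the individual likelihood ratios. These products are the sparse control variates (SCV). Following Owen and Zhou [3], they bound the variance at the optimal coefficients. They also show that it can vanish when there is one critical step.

The optimal coefficients are not known to the tester. It is argued in [1] that the regression escapes the curse of dimensionality, because the rank of the control matrix cannot exceed the number of tests. That argument concerns computation. It leaves open how many tests are needed before the SCV reduce the error. Overlapping SMs give strongly correlated SCV, so one may hope that far fewer than $J^l$ tests suffice.

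Several lines of work come close to this question. Portier and Segers [4] show that least squares attains the optimal variance under a leverage condition, which requires $o(\sqrt n)$ control variates for $n$ tests. Blanchet *et al.* [5] determine when regression helps on Sobolev classes of fixed dimension. The closest lower bounds concern quadrature with arbitrary weights. Using an inequality of Vybíral [6], Hinrichs *et al.* [7] prove bounds that read $1-n/D^l$ in our notation, for kernels that are squares. These are vacuous once $n\ge D^l$, which is where importance sampling starts to work. For periodic spaces, [8] and [9] bound the squared error below by a spectral tail divided by $n$, with losses in the constants and in the tail. The curse of dimensionality for a related class is studied in [10]. Mei *et al.* [11] show that the high-frequency part of a kernel acts like a multiple of the identity, and apply this to polynomial sample sizes.

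In this paper, we answer the question for symmetric, overlapping, history-independent SMs, in the limit of many critical steps. Let $\pi$ be the normalized spectrum of the one-step Gram matrix, with $r$ nonzero entries. Three entropies of $\pi$ govern linear estimators (Theorem 3).

1. The min-entropy $\log D$ sets the number of tests that NADE needs.
2. The Shannon entropy $S$ sets the number of tests at which acceleration begins.
3. Beyond the exponent $\log r$, the acceleration is superexponential.

Since $\log D<S$, NADE reaches any fixed precision exponentially earlier than the SCV become useful. The lower bound assumes no noise, no unbiasedness and no bound on the weights. Theorems 4 and 5 give the extensions to nonlinear estimators and to chosen scenarios.

The main idea is that almost all the variance lies in a subspace of dimension about $e^{lS}$. This is the typical subspace of Schumacher [12], and the formulas that we obtain are those of source coding [13], [14]. As in [11], we show that the tests look nearly orthogonal in this subspace. At exponential sample sizes, however, some tests nearly or exactly coincide, and large signed weights might exploit them. We rule this out by a separate analysis of clusters of tests.

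Sections II and III set up the problem. Section IV constructs the estimator, and Section V proves the bounds. Section VI works out two examples, and Section VII concludes.

## II. Preliminaries

### A. Testing with Sparse Control Variates

We consider one stratum of [1]. A scenario is a sequence $x=(x_1,\dots,x_l)\in\mathcal A^l$ of critical variables, where $\mathcal A$ is a set of $m$ actions. The SMs supply distributions $q_1,\dots,q_J$ on $\mathcal A$. Each step is drawn independently from $q_\alpha=\sum_j\alpha_jq_j$, where $\alpha_j>0$ and $\sum_j\alpha_j=1$. We also write $q_\alpha$ for the product distribution.

The tests $X_1,\dots,X_n$ are independent. Test $i$ returns $Y(X_i)$, where
$$Y(x)=\mathbb P(A|x)\,p(x)/q_\alpha(x).$$
Here $A$ is the crash event and $p>0$ is the naturalistic distribution. The crash rate is $\mu=\mathbb E\,Y(X)$, and NADE estimates it by the sample mean.

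Put $z_j=q_j/q_\alpha$. For $\mathbf j=(j_1,\dots,j_l)$, the SCV and its mixture weight are
$$z_{\mathbf j}(x)=\prod_{t=1}^l z_{j_t}(x_t),\qquad \alpha_{\mathbf j}=\prod_{t=1}^l\alpha_{j_t}.$$
They satisfy $\mathbb E z_{\mathbf j}=1$ and $\sum_{\mathbf j}\alpha_{\mathbf j}z_{\mathbf j}\equiv1$. Bold indices always denote such products. We use $\|\cdot\|$ for the $L^2(q_\alpha)$ norm of a function and the spectral norm of an operator, and $|\cdot|$ for the Euclidean norm. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

### B. Symmetric Surrogate Models

The following assumptions hold throughout. The SMs are fixed, and all limits are taken as $l\to\infty$.

**Assumption 1.** A group $\Gamma$ acts transitively on $\mathcal A$. Each of its elements permutes the $q_j$ and preserves the weights $\alpha_j$.

**Assumption 2.** Different actions have different vectors $(q_1(a),\dots,q_J(a))$. At least one $q_j$ is positive on two actions.

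For example, the equally weighted cyclic shifts of any distribution satisfy Assumption 1. Define
$$\kappa(a,b)=\sum_j\alpha_jz_j(a)z_j(b)=\sum_{k=1}^r\lambda_ku_k(a)u_k(b),$$
where $\lambda_k>0$ and the $u_k$ are orthonormal in $L^2(q_\alpha)$. The $u_k$ span the same space as the $z_j$. Let $K(x,x')=\prod_t\kappa(x_t,x'_t)$, and put
$$D=\sum_k\lambda_k,\qquad \pi_k=\frac{\lambda_k}{D},\qquad S=-\sum_k\pi_k\log\pi_k,\qquad V=\mathrm{Var}_{k\sim\pi}(\log\pi_k).$$

**Lemma 1.**

(a) The distribution $q_\alpha$ is uniform. We can take $u_1\equiv1$ and $\lambda_1=1=\max_k\lambda_k$.

(b) For every function $\psi$ and every $x$,
$$\sum_{\mathbf k}\psi(\pi_{\mathbf k})u_{\mathbf k}(x)^2=\sum_{\mathbf k}\psi(\pi_{\mathbf k}).$$
In particular, $K(x,x)=D^l$.

(c) We have $V>0$ and $0<\log D<S<\log r\le\log m$.

*Proof.* Both $q_\alpha$ and $\kappa$ are invariant under $\Gamma$. Hence $q_\alpha$ is uniform and $\kappa/m$ is a symmetric stochastic matrix, which gives (a).

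The kernel $\sum_{\mathbf k}\psi(\pi_{\mathbf k})u_{\mathbf k}(x)u_{\mathbf k}(x')$ represents a function of the operator $K$. It is therefore invariant under $\Gamma^l$. Its diagonal is constant and equals its mean, which gives (b).

If all $\lambda_k$ were $1$, each $z_j$ would be fixed by $\kappa/m$. Then $\sum_{a,b}\kappa(a,b)(z_j(a)-z_j(b))^2=0$ for all $j$. This contradicts Assumption 2, since $\kappa(a,b)>0$ for two actions in the support of one SM. So $\pi$ is not uniform, and (c) follows from $\max_k\pi_k=1/D$. ∎

We also need the tilted spectra
$$\tau_k=\pi_k^\omega/Z,\qquad Z=\sum_k\pi_k^\omega,\qquad 0\le\omega\le1.$$
Let $H_\omega$ and $V_\omega$ be the mean and variance of $-\log\tau_k$ for $k\sim\tau$. The entropy $H_\omega$ decreases continuously and strictly from $\log r$ to $S$. For $\omega>0$ put $c=1/\omega-1$. Then
$$\pi_{\mathbf k}=Z^{l/\omega}\tau_{\mathbf k}^{1+c},\qquad E_\omega:=\sum_k\tau_k\log\frac{\tau_k}{\pi_k}=cH_\omega-\frac{\log Z}{\omega}.\tag{1}$$
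For $S<R<\log r$, define $E(R)=E_\omega>0$, where $\omega$ solves $H_\omega=R$.

### C. Two Matrix Inequalities

Let $W_i$ be independent positive semidefinite $N\times N$ matrices with $\|W_i\|\le B_0$. The matrix Chernoff bound [15, Theorem 5.1.1] gives
$$\mathbb E\Big\|\sum_iW_i\Big\|\le2\Big\|\sum_i\mathbb EW_i\Big\|+B_0\log N.\tag{2}$$

Write $\circ$ for the entrywise product. By Schur's theorem, it preserves positive semidefiniteness. Vybíral [6, Theorem 1] proved that every real positive semidefinite $n\times n$ matrix $W$ satisfies
$$W\circ W\succeq\tfrac1n(\operatorname{diag}W)(\operatorname{diag}W)^\top.\tag{3}$$

## III. Problem Formulation

We call an AV *matched to* $\mathbf j$ if $Y=\mu z_{\mathbf j}$. This means that SM $j_t$ gives the optimal importance function at step $t$. For such an AV, the control variate $\mu(z_{\mathbf j}-1)$ removes all variance, for every $l$.

A *linear estimator* has the form $\hat\mu=\sum_iw_iY(X_i)$. The real weights $w_i$ may depend in any way on the scenarios $X=(X_1,\dots,X_n)$, but not on the outcomes. This class contains NADE and least squares on the SCV. It also contains minimum-norm regression, ridge regression with a preset penalty, and their cross-fitted versions.

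Averaging the relative squared error over matched AVs gives the loss
$$\ell_X(w)=\sum_{\mathbf j}\alpha_{\mathbf j}\Big(\sum_iw_iz_{\mathbf j}(X_i)-1\Big)^2=(\hat w_{\mathbf 1}-1)^2+\sum_{\mathbf k\ne\mathbf 1}\lambda_{\mathbf k}\hat w_{\mathbf k}^2.\tag{4}$$
Here $\hat w_{\mathbf k}=\sum_iw_iu_{\mathbf k}(X_i)$ and $\mathbf 1=(1,\dots,1)$, so $\hat w_{\mathbf 1}=\sum_iw_i$. The *risk* is $\mathbb E\,\ell_X(w)$, and its minimum is $\mathcal R_n^*=\mathbb E\min_w\ell_X(w)$.

NADE has risk $(D^l-1)/n$. The best *acceleration ratio* is therefore
$$\mathrm{AR}_n=\frac{D^l-1}{n\,\mathcal R_n^*}.$$
It is the factor by which NADE must increase its number of tests to match the best linear estimator. Shrinking the NADE weights to $1/(n+D^l-1)$ gives
$$\mathcal R_n^*\le\frac{D^l-1}{n+D^l-1}.\tag{5}$$

**Remark 1.** Algorithm 1 in the arXiv version of [1] centers the SCV by their sample averages. The fitted intercept in each stratum is then the mean of the testing results in that stratum. Its point estimate thus equals the NADE estimate on every data set, and only the reported variance changes. Our question is what regression can achieve when it is given the true means of the SCV.

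## IV. Adaptive Safety Evaluation with Truncated Sparse Control Variates

The estimator keeps only the directions that $n$ tests can learn. Fix $\omega\in[0,1]$ and $l\ge2$, and let
$$\mathcal K=\{\mathbf k:\tau_{\mathbf k}\ge l^4/n\},\qquad d=|\mathcal K|\le n/l^4.$$
Suppose that $d\ge1$. Let $P$ be the orthogonal projection with kernel $P(x,x')=\sum_{\mathbf k\in\mathcal K}u_{\mathbf k}(x)u_{\mathbf k}(x')$. Lemma 1(b) gives $P(x,x)=d$.

Starting from $h_0=0$, use the first $n_1=\lceil n/l\rceil$ tests to compute
$$h_i=h_{i-1}+\frac{Y(X_i)-h_{i-1}(X_i)}{l\,d}\,P(\cdot,X_i).$$
The function $h=h_{n_1}$ is a linear combination of SCV, so its mean $\bar h$ under $q_\alpha$ is known. The estimate is
$$\hat\mu=\bar h+\frac1{n-n_1}\sum_{i>n_1}\big(Y(X_i)-h(X_i)\big).\tag{6}$$
It is linear in the testing results. The recursion is a damped randomized Kaczmarz iteration [16], and the two-stage construction is standard (see, e.g., [17]).

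## V. Theoretical Analysis

### A. Accuracy Analysis

**Theorem 1.** If $d\ge1$, the estimator (6) is unbiased for every $Y$. Its risk is at most
$$\frac{D^l}{n-n_1}\Big[\Big(1+\frac1l\Big)\sum_{\mathbf k\notin\mathcal K}\pi_{\mathbf k}+e^{-l^2}\Big].\tag{7}$$

*Proof.* Given $h$, the estimator has mean $\mu$ and variance at most $\|Y-h\|^2/(n-n_1)$. Put $\eta=1/l$, $\rho=Y-PY$ and $e_i=PY-h_i$. We have $\langle P(\cdot,x),e_{i-1}\rangle=e_{i-1}(x)$ and $\|P(\cdot,x)\|^2=d$, and $\rho$ is orthogonal to $e_{i-1}$. Averaging over $X_i$ gives
$$\mathbb E\|e_i\|^2=\Big(1-\frac{\eta(2-\eta)}d\Big)\mathbb E\|e_{i-1}\|^2+\frac{\eta^2}d\|\rho\|^2.$$
Since $\eta n_1/d\ge l^2$, iteration yields
$$\mathbb E\|Y-h\|^2\le(1+\eta)\|\rho\|^2+e^{-l^2}\|Y\|^2.$$
For $Y=z_{\mathbf j}$, the $\alpha$-averages of $\|\rho\|^2$ and $\|Y\|^2$ are $\sum_{\mathbf k\notin\mathcal K}\lambda_{\mathbf k}$ and $D^l$. ∎

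### B. Efficiency Analysis

The next theorem is the main lower bound.

**Theorem 2.** Fix $\omega\in(0,1]$ and suppose that
$$\frac{\log n-lH_\omega}{\sqrt{lV_\omega}}\to y\in[-\infty,\infty).$$
Put $\zeta=1-\Phi(y)$ and $\Lambda=D^l\exp(-lE_\omega-cl^{2/3}-c^2l^{1/4}/2)$. Then, with probability tending to one,
$$\min_{w\in\mathbb R^n}\ell_X(w)\ge(1-o(1))\frac{\zeta\Lambda}{n+\zeta\Lambda}.\tag{8}$$
For $\omega=1$ we have $\Lambda=D^l$.

*Proof.* Constants may depend on the SMs and on $\omega$. We take $l$ large.

**Step 1: a smooth spectral window.** Put
$$s_{\mathbf k}=-\log\tau_{\mathbf k},\qquad\sigma=l^{1/8},\qquad s_-=\log n+\sigma^2,\qquad s_+=lH_\omega+l^{2/3}.$$
For a standard normal $\mathcal N$, let $g(s)=\mathbb P(s_-\le s+\sigma\mathcal N\le s_+)$. Define
$$G(x,x')=\sum_{\mathbf k}\tau_{\mathbf k}g(s_{\mathbf k})u_{\mathbf k}(x)u_{\mathbf k}(x'),\qquad C(x,x')=\sum_{\mathbf k}\tau_{\mathbf k}u_{\mathbf k}(x)u_{\mathbf k}(x').$$
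By Lemma 1(b), $C$ has unit diagonal and $|G|\le1$.

Exponential Markov inequalities give $g(s)\le e^{s-s_-+\sigma^2/2}$ and $g(s)\le e^{c(s_+-s)+c^2\sigma^2/2}$. Using (1) with the second bound, we obtain
$$\tau_{\mathbf k}g(s_{\mathbf k})\le\theta:=\frac{e^{-\sigma^2/2}}n,\qquad\Lambda\,\tau_{\mathbf k}g(s_{\mathbf k})\le\lambda_{\mathbf k}.\tag{9}$$

**Step 2: the entries of $G$.** Call two scenarios *near* if they differ in at most $l^{1/4}$ steps, and *far* otherwise. We claim that, uniformly,
$$G=\zeta C+o(1)\ \text{ on near pairs},\qquad|G|,|C|\le\delta_l\ \text{ on far pairs},\tag{10}$$
where $\delta_l=O(e^{-c_1l^{1/4}})$ for some $c_1>0$.

For a near pair, let $U$ be the set of steps where the two scenarios differ. Summing over the other indices with Lemma 1(b) gives
$$G(x,x')=\sum_{\mathbf k_U}\tau_{\mathbf k_U}u_{\mathbf k_U}(x_U)u_{\mathbf k_U}(x'_U)\,\mathbb E\,g(s_{\mathbf k_U}+\Sigma).$$
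Here $\Sigma$ is a sum of $l-|U|$ independent copies of $-\log\tau_k$ with $k\sim\tau$. The quantities $|U|$, $s_{\mathbf k_U}$ and $\sigma^2$ are $O(l^{1/4})$. By the central limit theorem, the expectation is $\zeta+o(1)$ uniformly. The coefficients in front of it sum to $C(x,x')$. Their absolute values sum to at most $1$, by Cauchy–Schwarz.

For a far pair, put $C_\xi(a,b)=\sum_k\tau_k^{1-\mathrm i\xi}u_k(a)u_k(b)$, so that $|C_\xi|\le1$. The unit vectors $(\sqrt{\tau_k}u_k(a))_k$ are distinct by Assumption 2. They share a positive first coordinate, so no two are opposite. Hence $|C_0(a,b)|<1$ for $a\ne b$. By continuity, there are $\gamma<1$ and $\xi_0>0$ with $|C_\xi(a,b)|\le\gamma$ for $a\ne b$ and $|\xi|\le\xi_0$. Fourier inversion gives
$$G(x,x')=\frac1{2\pi}\int\hat g(\xi)\prod_tC_\xi(x_t,x'_t)\,d\xi,\qquad|\hat g(\xi)|\le(s_+-s_-)e^{-\sigma^2\xi^2/2}.$$
Splitting the integral at $|\xi|=\xi_0$ yields $|G|\le O(l)\big(\gamma^{l^{1/4}}+e^{-\sigma^2\xi_0^2/2}\big)$. Also $|C|\le\gamma^{l^{1/4}}$. This proves (10).

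**Step 3: far pairs are negligible.** The probability $p_l$ that a test is near a given scenario does not depend on that scenario. It is at most $(ml)^{l^{1/4}}m^{-l}$. Since $H_\omega<\log m$, there is $c_2>0$ with
$$np_l\le e^{-c_2l}.\tag{11}$$

Let $f$ equal $G$ on far pairs and $0$ on near pairs. Let $F=(f(X_i,X_k))_{i,k\le n}$, which has zero diagonal. We show that $\mathbb E\|F\|\to0$ by decoupling, as in [18].

The operator with kernel $G-f$ has norm at most $p_l$, because $|G|\le1$. So (9) shows that the operator $T_f$ with kernel $f$ satisfies
$$\|T_f\|\le\theta+p_l,\qquad\|f(\cdot,x)\|^2\le\theta\quad\text{for all }x.$$

Split the indices uniformly at random into two sets, and keep only the entries of $F$ that join the two sets. The average of the resulting matrix is $F/2$, and its norm is that of one off-diagonal block. Hence $\mathbb E\|F\|\le2\,\mathbb E\|F'\|$, where $F'=(f(X_i,X'_k))_{i,k\le n}$ and $X'$ is an independent copy of $X$.

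Put $f_k=f(\cdot,X'_k)$ and $L=l\log m\ge\log n$. Given $X'$, the rows of $F'$ are independent. Their second-moment matrix is the Gram matrix of the $f_k$, which has the same norm as $\sum_kf_k\otimes f_k$. So (2) gives
$$\mathbb E\big[\|F'\|^2\,\big|\,X'\big]\le2n\Big\|\sum_kf_k\otimes f_k\Big\|+L\max_x\sum_kf_k(x)^2.$$
We apply (2) twice more in dimension $m^l$, the second time to diagonal matrices:
$$\mathbb E\Big\|\sum_kf_k\otimes f_k\Big\|\le2n\|T_f\|^2+\theta L,\qquad\mathbb E\max_x\sum_kf_k(x)^2\le2n\theta+\delta_l^2L.$$
Therefore
$$\mathbb E\|F'\|^2\le4(n\theta+np_l)^2+4n\theta L+\delta_l^2L^2\to0.$$

**Step 4: clusters.** Join two tests if they are near, and call the connected components *clusters*. Fix an integer $M>(\log m)/c_2$. A cluster with more than $M$ tests contains a tree on $M+1$ tests. The expected number of such trees is $O(n(np_l)^M)$, which tends to $0$ by (11). The number $n'$ of non-isolated tests has mean at most $n^2p_l=o(n)$. With probability tending to one, therefore,
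$$\text{all clusters have at most $M$ tests},\qquad n'=o(n),\qquad\|F\|=o(1).\tag{12}$$

We next show that there is $c_0\in(0,1]$, independent of $l$, with the following property. If $\mathcal C$ is a set of at most $M$ scenarios whose vectors $(u_{\mathbf k}(x))_{\mathbf k}$ are linearly independent, then
$$\big(C(x,x')\big)_{x,x'\in\mathcal C}\succeq c_0I.\tag{13}$$

For a set $U$ of steps, let $W_U\subseteq\mathbb R^{\mathcal C}$ be spanned by the functions $\prod_{t\in U}u_{k_t}(x_t)$. The space $W_\emptyset$ consists of the constants. The spaces increase with $U$, since $u_1\equiv1$. By independence, the set of all steps gives $\mathbb R^{\mathcal C}$.

Suppose that adding no single step enlarges $W_U$. Then $W_U$ is closed under multiplication by every $u_k(x_t)$ with $t\notin U$, so $W_U=\mathbb R^{\mathcal C}$. Adding steps greedily thus gives a set $U$ with $|U|<M$ and $W_U=\mathbb R^{\mathcal C}$.

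The matrix $C_U=(\prod_{t\in U}C_0(x_t,x'_t))_{x,x'\in\mathcal C}$ is then positive definite. Only finitely many such matrices occur, so $C_U\succeq c_0I$ for a fixed $c_0$. The remaining factor $C_{U^c}$ is positive semidefinite with unit diagonal. Schur's theorem gives $C_U\circ C_{U^c}\succeq c_0I$, which is (13).

**Step 5: conclusion.** Work on the event (12). Choose a set $\mathcal I$ of tests whose vectors $(u_{\mathbf k}(X_i))_{\mathbf k}$ form a basis for the span of all $n$ vectors. Any $w$ can be replaced by weights on $\mathcal I$ with the same $\hat w_{\mathbf k}$, and hence the same loss. We restrict all matrices to $\mathcal I$.

Let $B$ have entries $C(X_i,X_k)$ within clusters and $0$ between clusters. By (10),
$$\big(G(X_i,X_k)\big)_{i,k}=\zeta B+F+\Delta,$$
where $\Delta$ vanishes between clusters and has entries $o(1)$. Thus $\|F+\Delta\|=o(1)$. Since $B\succeq c_0I$ by (13), the left side is at least $(\zeta-o(1))B$.

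Isolated tests form blocks of $B$ equal to $1$. Cauchy–Schwarz therefore gives $w^\top Bw\ge\hat w_{\mathbf 1}^2/(n+n'/c_0)$, and so
$$\sum_{\mathbf k}\tau_{\mathbf k}g(s_{\mathbf k})\hat w_{\mathbf k}^2\ge(\zeta-o(1))\frac{\hat w_{\mathbf 1}^2}n.$$
By (9), the term $\mathbf k=\mathbf 1$ is at most $\theta\hat w_{\mathbf 1}^2=o(1)\hat w_{\mathbf 1}^2/n$. Removing it and using the second part of (9), we obtain
$$\ell_X(w)\ge(\hat w_{\mathbf 1}-1)^2+(\zeta-o(1))\frac\Lambda n\hat w_{\mathbf 1}^2.$$
The minimum of $(s-1)^2+as^2$ over $s$ is $a/(1+a)$. This proves (8). ∎

### C. Optimality Analysis

The upper and lower bounds match.

**Theorem 3.** Under Assumptions 1 and 2, the best acceleration ratio of linear estimators on matched AVs satisfies the following.

(i) If $(\log n-lS)/\sqrt l\to-\infty$, then $\mathrm{AR}_n=(1+o(1))(1+D^l/n)$.

(ii) If $\log n=lS+y\sqrt{lV}+o(\sqrt l)$ with $y\in\mathbb R$, then
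$$\mathrm{AR}_n\to\frac1{1-\Phi(y)}.$$

(iii) If $l^{-1}\log n\to R\in(S,\log r)$, then $l^{-1}\log\mathrm{AR}_n\to E(R)$.

(iv) If $l^{-1}\log n\to R>\log r$, then $l^{-1}\log\mathrm{AR}_n\to\infty$.

The limits in (ii)–(iv) are attained by the unbiased estimator (6).

*Proof.* Part (i) follows from (5) and Theorem 2 with $\omega=1$ and $\zeta=1$.

In (ii) we have $n/D^l\to\infty$, so Theorem 2 gives $\mathcal R_n^*\ge(1-\Phi(y)-o(1))D^l/n$. For the reverse inequality, use (7) with $\omega=1$. The set $\mathcal K$ contains $\mathbf 1$, and the central limit theorem gives $\sum_{\mathbf k\notin\mathcal K}\pi_{\mathbf k}\to1-\Phi(y)$.

In (iii), choose $\omega$ with $H_\omega=R$. The set $\mathcal K$ is nonempty because $\max_k\tau_k>e^{-R}$. By (1),
$$\sum_{\mathbf k\notin\mathcal K}\pi_{\mathbf k}\le Z^{l/\omega}(l^4/n)^c=e^{-lE(R)+o(l)}.$$
So (7) gives $\mathrm{AR}_n\ge e^{lE(R)-o(l)}$. Conversely, apply Theorem 2 with any $\omega'\in(0,\omega)$, for which $y=-\infty$. Since $\Lambda\le D^l\le n$, it gives $\mathrm{AR}_n\le e^{lE_{\omega'}+o(l)}$. Now let $\omega'\uparrow\omega$.

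In (iv), take $\omega=0$. Then $\mathcal K$ contains every index, and (7) gives $\mathrm{AR}_n\ge(\tfrac12-o(1))e^{l^2}$. ∎

**Corollary 1.** Fix $\epsilon\in(0,1)$. To reach risk $\epsilon^2$, the best linear estimator needs $(1-\epsilon^2+o(1))$ times as many tests as NADE.

*Proof.* The risk $\mathcal R_n^*$ is nonincreasing in $n$. By part (i), the least sufficient $n$ is $(1+o(1))(\epsilon^{-2}-1)D^l$. NADE needs $(1+o(1))\epsilon^{-2}D^l$ tests. ∎

**Remark 2.** A relative half-width of $0.3$ at $90\%$ confidence, as used in [1], corresponds to $\epsilon=0.3/1.645$. The largest possible saving then tends to $3.3\%$ of the tests. Shrinking the NADE estimate already achieves it, without any control variate.

A nonlinear estimator may try to identify $\mathbf j$, so Theorem 3 does not cover it. The same limits do apply to nonlinear estimators when the AV involves all the SCV.

Let the $b_{\mathbf j}$ be independent with a compactly supported $C^1$ density $\varpi$ of mean $0$, variance $1$ and finite Fisher information $I_\varpi$. Smooth truncation of the normal density makes $I_\varpi$ arbitrarily close to $1$. Consider the AV
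$$Y=\mu_0\sum_{\mathbf j}\big(\alpha_{\mathbf j}+\varepsilon\sqrt{\alpha_{\mathbf j}}\,b_{\mathbf j}\big)z_{\mathbf j}.\tag{14}$$
For small enough $\varepsilon,\mu_0>0$, the coefficients are nonnegative and the crash probabilities lie in $[0,1]$. The optimal SCV again give zero variance.

**Theorem 4.** For the random AV (14), measure the mean squared error over both the AV and the tests. The best acceleration ratio over NADE among all estimators lies between $\mathrm{AR}_n$ and $I_\varpi\mathrm{AR}_n$.

*Proof.* Put $\phi(x)=(\sqrt{\alpha_{\mathbf j}}z_{\mathbf j}(x))_{\mathbf j}$ and $\bar\phi=(\sqrt{\alpha_{\mathbf j}})_{\mathbf j}$. Then
$$Y=\mu_0(1+\varepsilon\,b\cdot\phi),\qquad\mu=\mu_0(1+\varepsilon\,b\cdot\bar\phi),\qquad\ell_X(w)=\Big|\sum_iw_i\phi(X_i)-\bar\phi\Big|^2.$$
NADE has error $\mu_0^2\varepsilon^2(D^l-1)/n$. With optimal weights, the estimator $\mu_0+\sum_iw_i(Y(X_i)-\mu_0)$ has error $\mu_0^2\varepsilon^2\mathcal R_n^*$.

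For the converse we use the van Trees argument [19]. Fix $X$, and let $v$ be the component of $\bar\phi$ orthogonal to all $\phi(X_i)$. Then $|v|^2=\min_w\ell_X(w)$. Moving $b$ along $v$ leaves the data unchanged, and changes $\mu$ at rate $\mu_0\varepsilon|v|^2$. Let $\Pi$ be the joint density of $b$. For any estimator of finite error, integration by parts along these lines gives
$$\int(\hat\mu-\mu)\,\partial_v\Pi\,db=\mu_0\varepsilon|v|^2.$$
Since $\int(\partial_v\Pi)^2/\Pi=I_\varpi|v|^2$, Cauchy–Schwarz bounds the conditional error below by $\mu_0^2\varepsilon^2|v|^2/I_\varpi$. Averaging over $X$ completes the proof. ∎

Finally, the tester might choose the scenarios instead of sampling them. Suppose that the matrix $\nu(a,b)=\sqrt{\kappa(a,b)}$ is positive semidefinite. This holds, for example, when $\kappa$ is constant off the diagonal. The eigenvalues $\gamma_k$ of $\nu$ on $L^2(q_\alpha)$ satisfy $\sum_k\gamma_k=\sqrt D$ and $\sum_k\gamma_k^2=1$. Let $S'$ be the entropy of $(\gamma_k/\sqrt D)_k$. Jensen's inequality gives $S'\ge\log D$.

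**Theorem 5.** Suppose that $\nu$ is positive semidefinite, and fix $\delta>0$. If $\log n\le l(S'-\delta)$, then
$$\min_{X\in(\mathcal A^l)^n}\ \min_{w\in\mathbb R^n}\ell_X(w)=(1+o(1))\frac{D^l}{n+D^l}.$$

*Proof.* The upper bound follows from (5). For the lower bound we truncate the square root, an idea used in [8].

Let $N=\nu^{\otimes l}$, so that $K=N\circ N$. Let $N_*$ be the spectral part of $N$ with eigenvalues at most $D^{l/2}e^{-l(S'-\delta/2)}$. By symmetry its diagonal is constant. By the law of large numbers, this constant is $(1-o(1))D^{l/2}$.

Put $Q=N_*\circ N_*$. Again by symmetry, all rows of $Q$ have the same mean $\bar Q$, which is the sum of the squared eigenvalues of $N_*$. Hence
$$\bar Q\le D^le^{-l(S'-\delta/2)}=o(D^l/n).$$

The kernel $K-Q=(N-N_*)\circ(N+N_*)$ is positive semidefinite. The constant function is an eigenfunction of it, with eigenvalue $1-\bar Q$. Subtracting that component shows that $(K-1)-(Q-\bar Q)$ is positive semidefinite. Applying (3) to the matrix $(N_*(X_i,X_k))_{i,k}$ gives
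$$\sum_{\mathbf k\ne\mathbf 1}\lambda_{\mathbf k}\hat w_{\mathbf k}^2=\sum_{i,k}w_iw_k\big(K(X_i,X_k)-1\big)\ge(1-o(1))\frac{D^l}n\hat w_{\mathbf 1}^2.$$
Minimizing (4) over $\hat w_{\mathbf 1}$ completes the proof. ∎

**Remark 3.** Theorem 5 covers every scenario design that does not depend on the outcomes. In its range, it replaces the bound $1-n/D^l$ of [7] by the exact asymptotic value.

## VI. Case Study

### A. Three Surrogate Models

At each critical step, a background vehicle drives normally with probability $1-\varrho$. Otherwise it performs one of three maneuvers, each with probability $\varrho/3$. SM $j$ can handle maneuver $j$ but not the other two, so $q_j$ is uniform on those two. We take $\alpha_j=1/3$.

The AV indexed by $\mathbf j$ crashes exactly when, at every step $t$, it meets a maneuver other than $j_t$. This AV is matched to $\mathbf j$, and its test outcomes are binary.

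Here $\kappa$ equals $3/2$ on the diagonal and $3/4$ off it. Hence
$$\lambda=\big(1,\tfrac14,\tfrac14\big),\qquad\pi=\big(\tfrac23,\tfrac16,\tfrac16\big),\qquad S=\tfrac13\log\tfrac{27}2,\qquad V=\tfrac29(\log4)^2.$$
The normalized spectrum of $\nu$ has one entry $(1+\sqrt2)/3$ and two entries $(1-1/\sqrt2)/3$. Thus $e^{S'}\approx1.876$. The theorems give the following picture for linear estimators.

| Number of tests | Behavior as $l\to\infty$ |
|---|---|
| Order $1.5^l$ | NADE reaches a fixed relative precision |
| $1.5^l\ll n\le1.87^l$ | The best ratio tends to $1$, even with chosen scenarios |
| $1.5^l\ll n\le2.38^l$ | The best ratio tends to $1$ with sampled scenarios |
| $\log n=lS+\Phi^{-1}(0.9)\sqrt{lV}\approx0.868\,l+0.84\sqrt l$ | The best ratio tends to $10$ |
| $n=a^l$ with $e^S<a<3$ | The best ratio is $e^{lE(\log a)+o(l)}$ |

Regression on all $3^l$ SCV treats the SMs symmetrically at each step, so its error is the same for every $\mathbf j$. The lower bounds therefore apply to it even when the AV coincides with the first SM throughout.

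### B. Two Similar Surrogate Models

Take two actions and two equally weighted SMs, which give the first action probabilities $(1\pm\delta)/2$ for some $0<\delta<1$. Then $\lambda=(1,\delta^2)$, so
$$D=1+\delta^2,\qquad S=\log(1+\delta^2)+\frac{\delta^2}{1+\delta^2}\log\frac1{\delta^2}.$$
The ratio $S/\log D$ tends to infinity as $\delta\to0$. For any power $k$, there are thus two SMs for which linear estimators give no acceleration beyond shrinkage, even with $(D^l)^k$ tests.

## VII. Conclusion

For symmetric, overlapping, history-independent SMs, we have determined the best asymptotic acceleration that linear estimators can obtain from the SCV on matched AVs. Correlation among the SCV lowers the number of tests needed to exploit them to about $e^{lS}$. This number is still exponentially larger than what NADE needs for a fixed precision.

The results concern mean squared error within one stratum with many critical steps. They do not exclude gains when $l$ is small. Asymmetric or state-dependent SMs, nonlinear estimators on matched AVs, and the exact threshold for chosen scenarios are not settled here.
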